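# A Short Proof of the Convergence Rate of Decomposition-Based Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** DATE-D estimates a tensor envelope by ranking the eigenvectors of the mode-wise sample covariances. Wang, Wang & Zhang (2024, Theorem 4) give root-$n$ rates for the resulting subspaces, discriminant coefficients and classification error. We give a short, self-contained proof of all three rates. One concentration bound and one counting argument show that the discarded eigenvectors carry almost no signal, whether or not the ranking is correct. The rates then follow by elementary algebra. The argument needs no upper bound on the class means, so it also covers arbitrarily large tensor dimensions, which the original assumptions turn out to exclude. Two examples show that the remaining conditions cannot be dropped.

*Key words and phrases:* Envelope; Krylov subspace; Linear discriminant analysis; Tensor.

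## 1. Introduction

Envelope methods remove variation in the data that is unrelated to the parameter of interest. They originate in multivariate regression (Cook et al. 2010) and were extended to tensor responses by Li & Zhang (2017). Wang, Wang & Zhang (2024), henceforth WWZ, brought them to tensor classification through the DATE model. Their Theorem 4, the subject of this paper, bounds the error of the decomposition-based estimator DATE-D.

The closest other work is that of Zhang et al. (2023), who introduced the ranking of eigenvectors by envelope scores for vector data. Jacobson & Kwon (2025) use the same scores for shrinkage. The mode-wise covariances in DATE-D are the partial traces studied by Linton & Tang (2022) and McCormack & Hoff (2023).

A direct analysis of a ranking method has several stages. One bounds the error of the between-class matrix, perturbs each score, separates the nonzero population scores from zero, and proves that the right eigenvectors are chosen. Repeated or nearly repeated eigenvalues complicate the separation step.

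We bypass these stages. An envelope is the smallest subspace that reduces the covariance and contains the signal, and we check that the estimate nearly has both properties. The first is automatic for any span of sample eigenvectors. The second follows by counting. If $u$ eigenvectors are kept, then these together with any discarded one make $u+1$, so one of them is nearly orthogonal to the envelope. Its score is small, and the discarded score is no larger.

Two standard ideas enter. One is the description of an envelope as a Krylov subspace (Cook et al. 2013; see Castelli 2026 for estimated Krylov projections). The other is the eigenvector residual argument of Davis & Kahan (1970), in the form given by Yu et al. (2015). We prove what we need of both, and use no lemma of WWZ. We know of no proof of their theorem other than the one in their online supplement. That supplement was not available to us, so all references to WWZ are to their main text.

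Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 examines the assumptions, and Section 6 concludes. All proofs are in the Supplementary Materials that follow the references.

## 2. Background

### 2.1 Notation

A tensor $T\in\mathbb R^{p_1\times\cdots\times p_M}$, $M\ge2$, is identified with its vectorization when a Kronecker product acts on it. Its mode-$m$ matricization $T_{(m)}$ has size $p_m\times p_{-m}$, where $p_{-m}=\prod_{l\ne m}p_l$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For sample size $n$, put
$$
\eta_m=\sqrt{p_m/p_{-m}},\qquad \delta_m=n^{-1/2}(\eta_m+1),\qquad \delta=\max_m\delta_m,\qquad p_*=\max_m p_m .
$$

### 2.2 The DATE Model

Let $\Pr(Y=k)=\pi_k>0$ for $k=1,\dots,K$, with $K\ge2$, and let
$$
X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad \Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1>0,
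$$
where the means are not all equal. Omitting the $m$-th factor of $\Sigma$ gives $\Sigma_{-m}$. The discriminant coefficients are $B_k=\Sigma^{-1}(\mu_k-\mu_1)$, and $R$ is the Bayes error. With $\bar\mu=\sum_k\pi_k\mu_k$, define
$$
U_m=\frac1{p_{-m}}\sum_k\pi_k(\mu_k-\bar\mu)_{(m)}(\mu_k-\bar\mu)_{(m)}^T,\qquad
\Delta=\max_{j,k}\|\mu_j-\mu_k\|_F,\qquad \Delta_0=\min_{j\ne k}\|\mu_j-\mu_k\|_F .
$$

The mode-$m$ envelope $\mathcal E_m$ is the smallest $\Sigma_m$-invariant subspace containing the columns of every $(B_k)_{(m)}$. Since $\Sigma_m$ is symmetric, its invariant and reducing subspaces coincide. Let $u_m=\dim\mathcal E_m$, let $P_m$ be the orthogonal projection onto $\mathcal E_m$, and let $Q_m=I-P_m$. Set
$$
F_m=\Delta^{-1}\big[(\mu_2-\mu_1)_{(m)},\dots,(\mu_K-\mu_1)_{(m)}\big],\qquad
G_m=\big[F_m,\Sigma_mF_m,\dots,\Sigma_m^{u_m-1}F_m\big].
$$

**Lemma 1.** *The columns of $G_m$ span $\mathcal E_m$. Hence $G_mG_m^T\succeq\kappa_m^2P_m$, where $\kappa_m>0$ is the smallest nonzero singular value of $G_m$.*

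## 3. Decomposition-based Estimation

Given independent observations $(X^i,Y^i)$, $i\le n$, let $n_k$ and $\bar X_k$ be the size and mean of class $k$. Let $\bar X$ be the overall mean and $\hat\pi_k=n_k/n$. Define
$$
\widetilde\Sigma_m=\frac1{np_{-m}}\sum_i(X^i-\bar X_{Y^i})_{(m)}(X^i-\bar X_{Y^i})_{(m)}^T,\qquad
\widehat U_m=\frac1{p_{-m}}\sum_k\hat\pi_k(\bar X_k-\bar X)_{(m)}(\bar X_k-\bar X)_{(m)}^T .
$$
DATE-D takes an orthonormal eigenbasis $v_1,\dots,v_{p_m}$ of $\widetilde\Sigma_m$ and keeps the $u_m$ vectors with the largest scores $v_i^T\widehat U_mv_i$. Ties may be broken arbitrarily. Let $\widehat P_m$ project onto their span, and put $\widehat Q_m=I-\widehat P_m$ and $\widehat P=\widehat P_M\otimes\cdots\otimes\widehat P_1$.

The main text of WWZ does not display $\widehat B_k$ for DATE-D. We use the plug-in formula of their Proposition 3. Each $\widetilde\Sigma_m$ estimates $\Sigma_m$ only up to a scalar, so we fix the scale by the usual trace normalization:
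$$
\hat\tau=\operatorname{tr}(\widetilde\Sigma_1)/p_1,\qquad
\widehat\Sigma=\hat\tau^{\,1-M}\,\widetilde\Sigma_M\otimes\cdots\otimes\widetilde\Sigma_1,\qquad
\widehat B_k=\widehat\Sigma^{-1}\widehat P(\bar X_k-\bar X_1).
$$
The classifier maximizes
$$
\hat\ell_k(x)=\log(\hat\pi_k/\hat\pi_1)+\langle\widehat B_k,\,x-(\bar X_k+\bar X_1)/2\rangle
$$
over $k$. Its error on a new observation, given the training data, is $\widehat R$.

## 4. Theory

### 4.1 Assumptions and Two Lemmas

The assumptions of WWZ are as follows, for all $m$ and $k$.

- (A1) The spectrum of $\Sigma_m$ lies in $[c_1,c_2]$.
- (A2) Every nonzero eigenvalue of $U_m$ is at least $c_3$.
- (A3) $\|\mu_k-\bar\mu\|_F\le c_4$.
- (A4) The eigenvalues of $\Sigma_m$ on $\mathcal E_m$ differ by more than $c_5$ from those on $\mathcal E_m^\perp$.
- (A5) $c_6/K\le n_k/n\le c_7/K$.

Fix a confidence parameter $s>0$. Positive constants $c$ and $C$ depend only on $s$, $K$, $M$, the $u_m$, and the positive constants in the assumptions in force. We write $a\lesssim b$ for $a\le Cb$.

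We use (A2) only through the inequality
$$
c_3\,p_{-m}\le p_{-m}\operatorname{tr}U_m=\sum_k\pi_k\|\mu_k-\bar\mu\|_F^2\le\Delta^2. \tag{4.1}
$$
It shows that (A2) and (A3) together bound every $p_m$. To allow growing dimensions, **Lemmas 2 and 3 and Theorem 1 assume only (A1), (A2), (A4) and (A5)**. They hold conditionally on the training labels.

Write $N_k=\bar X_k-\mu_k$ and $\tau_m=\operatorname{tr}(\Sigma_{-m})/p_{-m}\in[c_1^{M-1},c_2^{M-1}]$.

**Lemma 2.** *There is an event $\mathcal A_m$ of probability at least $1-e^{-sp_*}$ on which, if $\delta_m\le1$,*
$$
\|\widetilde\Sigma_m-\tau_m\Sigma_m\|\lesssim\delta_m,\qquad \max_k\|(N_k)_{(m)}\|\lesssim\Delta\delta_m .
$$

The next lemma is the central step. It says that the estimated subspace nearly reduces $\Sigma_m$ and nearly contains the signal.

**Lemma 3.** *On $\mathcal A_m$, if $\delta_m\le1$,*
$$
\|\widehat Q_m\Sigma_m-\Sigma_m\widehat Q_m\|\lesssim\delta_m,\qquad \|\widehat Q_mF_m\|_F\lesssim\delta_m .
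$$

### 4.2 Convergence Rates of DATE-D

**Theorem 1.**

*(a) On $\mathcal A_m$, we have $\|\widehat P_m-P_m\|_F\lesssim\delta_m/\kappa_m$. If $\delta_m\le c\kappa_m$, then $\|\widehat P_m-P_m\|_F\lesssim\delta_m$.*

*(b) On $\bigcap_m\mathcal A_m$, if $\delta\le c$, then $\widehat\Sigma$ is invertible and $\max_k\|\widehat B_k-B_k\|_F\lesssim\Delta\delta$.*

*(c) Under the conditions of (b),*
$$
0\le\widehat R-R\le C\Big(\frac{\Delta}{1+\Delta_0}\Big)^2\delta+2\sum_k|\hat\pi_k-\pi_k| .
$$

Adding (A3) gives the theorem of WWZ. With random labels (A5) is an event, and the failure probabilities below refer to (A5) holding while a bound fails.

**Corollary 1** (WWZ, Theorem 4). *Assume (A1)–(A5), let $C_3>1$, and take $s=C_3-1$. For $n\ge C\kappa_m^{-2}$,*
$$
\|\widehat P_m-P_m\|_F\le Cn^{-1/2}(\eta_m+1)
$$
*with probability at least $1-\exp\{-p_*(C_3-1)\}$. The same holds for every $n$ with $C/\kappa_m$ in place of $C$. For $n\ge C$,*
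$$
\max_k\|\widehat B_k-B_k\|_F+|\widehat R-R|\le Cn^{-1/2}(\max_m\eta_m+1)
$$
*with probability at least $1-2KM\exp\{-p_*(C_3-1)\}$.*

Since $p_*\ge p_m$, this gives the probabilities stated by WWZ for every $m$, with $C_1=1$ and $C_2=2$. Positivity of $\kappa_m$ is automatic by Lemma 1, so no assumption has been added. The bounds for $\widehat B_k$ and $\widehat R$ do not involve $\kappa_m$ at all.

The subspace bound is also free of $\kappa_m$ whenever $U_m$ has rank $u_m$. In that case
$$
G_mG_m^T\succeq F_mF_m^T\succeq\Delta^{-2}p_{-m}U_m\succeq \frac{c_3}{4c_4^2}P_m .
$$
This covers every model in which $\Sigma_m$ is a multiple of the identity on $\mathcal E_m$, including designs (C1) and (C2) of WWZ.

Theorem 1 also applies when the $p_m$ grow arbitrarily fast at comparable rates, so that $\delta\asymp n^{-1/2}$. Because $\Delta\asymp\max_k\|B_k\|_F$, the relative error of the coefficients is then $O_P(n^{-1/2})$. The subspace error has this order if $\kappa_m$ stays away from zero. The excess classification error has this order if $\Delta=O(1+\Delta_0)$, which always holds for two classes.

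## 5. Examples

Both examples have $M=K=2$, $\pi_k=1/2$ and $n_k=n/2$. The standard basis vectors are $e_j$.

The first example shows that the sample size $\kappa_m^{-2}$ in Corollary 1 is needed by every estimator.

**Proposition 1.** *Let $\Sigma_1=\operatorname{diag}(1,2,3)$, $\Sigma_2=\operatorname{diag}(1,2)$ and $\mu_2=-\mu_1=(e_1+\theta e_j)e_1^T$, where $j\in\{2,3\}$ and $0<\theta\le1$. Then (A1)–(A5) hold with absolute constants, and $\kappa_1\asymp\theta$. If $n\theta^2\to0$, every estimator of $P_1$ has Frobenius error at least $1/\sqrt2$ with probability at least $1/2-o(1)$, for one of the two values of $j$.*

In view of (4.1), one might try to allow growing dimensions by keeping (A3) and imposing (A2) on $p_{-m}U_m$ instead. The theorem is false under that reading.

**Proposition 2.** *Let $p_1=p_2=p$, $\Sigma_1=\Sigma_2=\operatorname{diag}(1,2,\dots,2)$ and $\mu_2=-\mu_1=e_1e_1^T$. If $n\to\infty$ and $n/p\to0$, then $\|\widehat P_1-P_1\|_F\to\sqrt2$ in probability.*

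Multiplying these means by $\sqrt p$ restores (A2), with $\kappa_m=1$. Theorem 1 then gives the root-$n$ rate for every $p$.

## 6. Conclusion

The rates for DATE-D rest on the fact that a discarded eigenvector scores no higher than some eigenvector nearly orthogonal to the envelope. Correct selection is a consequence of the subspace bound, and it is not needed for the coefficients or the classification error. Lemma 3 and parts (a) and (b) of Theorem 1 are deterministic given the two inequalities of Lemma 2. They therefore extend to any sampling model in which those inequalities hold.

## Supplementary Materials

Besides the classical inequalities of Weyl, Hoeffding and Pinsker, we use two facts.

- (F1) If $g_1,\dots,g_L$ are independent standard normal variables, $0\le a_l\le a$ and $x>0$, then $|\sum_la_l(g_l^2-1)|\le2a(\sqrt{Lx}+x)$ with probability at least $1-2e^{-x}$ (Laurent & Massart 2000, Lemma 1).
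- (F2) There is a set $\mathcal N$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that $\|H\|\le2\max_{v\in\mathcal N}|v^THv|$ for every symmetric $H$ (Vershynin 2012, Lemmas 5.2 and 5.4).

### S1. Proofs of the Lemmas

**Proof of Lemma 1.** Since $(B_k)_{(m)}=\Sigma_m^{-1}(\mu_k-\mu_1)_{(m)}\Sigma_{-m}^{-1}$, the envelope is also the smallest $\Sigma_m$-invariant subspace containing $\operatorname{span}F_m$. The spaces $\operatorname{span}[F_m,\dots,\Sigma_m^{l-1}F_m]$ lie in $\mathcal E_m$ and grow strictly with $l$ until they are invariant. They therefore reach $\mathcal E_m$ by $l=u_m$. ∎

**Proof of Lemma 2.** Write $p=p_m$, $q=p_{-m}$ and $x=(s+K+3)(p+q)$, so that $x\lesssim nq\delta_m^2$. Let $E^i=(X^i-\mu_{Y^i})_{(m)}$.

Suppose that $Z_1,\dots,Z_r$ are independent copies of $E^1$. For a unit vector $v$, we have $Z_i^Tv\sim N(0,(v^T\Sigma_mv)\Sigma_{-m})$. Thus $\sum_i\|Z_i^Tv\|^2$ is a sum of $rq$ independent $\chi_1^2$ variables with weights in $[0,c_2^M]$, and its mean is $rq\tau_m v^T\Sigma_mv$. By (F1) and (F2),
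$$
\Big\|\sum_{i\le r}Z_iZ_i^T-rq\tau_m\Sigma_m\Big\|\le4c_2^M(\sqrt{rqx}+x) \tag{S.1}
$$
except with probability $2\cdot9^pe^{-x}$.

Let $\mathcal A_m$ be the event that (S.1) holds for $E^1,\dots,E^n$ with $r=n$, and for each $\sqrt{n_k}(N_k)_{(m)}$ with $r=1$. It fails with probability at most
$$
2(K+1)9^pe^{-x}\le e^{-s(p+q)}\le e^{-sp_*}.
$$
On $\mathcal A_m$ we have $n_k\|(N_k)_{(m)}\|^2\lesssim x$. Then (A5) and (4.1) give $\|(N_k)_{(m)}\|\lesssim\sqrt q\,\delta_m\lesssim\Delta\delta_m$. Finally,
$$
nq\widetilde\Sigma_m=\sum_iE^i(E^i)^T-\sum_kn_k(N_k)_{(m)}(N_k)_{(m)}^T,
$$
so $\|\widetilde\Sigma_m-\tau_m\Sigma_m\|\lesssim(\sqrt{nqx}+x)/(nq)\lesssim\delta_m+\delta_m^2\le2\delta_m$. ∎

**Proof of Lemma 3.** The first bound follows from Lemma 2, because $\widehat Q_m$ commutes with $\widetilde\Sigma_m$.

For the second, order the $v_i$ by decreasing eigenvalue, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_m$. Let $J$ be the set of $i$ for which $\lambda_i$ is an eigenvalue on $\mathcal E_m$. By (A4), $|J|=u_m$. Since $Q_m$ commutes with $\Sigma_m$, (A4) and Weyl's inequality give, for $i\in J$,
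$$
c_5\|Q_mv_i\|\le\|(\Sigma_m-\lambda_iI)v_i\|\le2\|\tau_m^{-1}\widetilde\Sigma_m-\Sigma_m\|\lesssim\delta_m .
$$
Because $\sum_i\|P_mv_i\|^2=u_m$, it follows that
$$
\sum_{i\notin J}\|P_mv_i\|^2=\sum_{i\in J}\|Q_mv_i\|^2\lesssim\delta_m^2. \tag{S.2}
$$

Let $D=[D_1,\dots,D_K]$, where $D_k=\Delta^{-1}\hat\pi_k^{1/2}(\mu_k-\sum_l\hat\pi_l\mu_l)_{(m)}$. Define $\widehat D$ in the same way from the sample means. Then $D=P_mD$ and $\|D\|\le1$, and Lemma 2 gives $\|\widehat D-D\|\lesssim\delta_m$. By (S.2),
$$
\sum_{j\notin J}\|D^Tv_j\|^2\lesssim\delta_m^2 .
$$
As $\widehat U_m$ is a positive multiple of $\widehat D\widehat D^T$, the selected index set $\widehat J$ carries the $u_m$ largest values of $\|\widehat D^Tv_i\|$.

Now take $i\notin\widehat J$. The set $\widehat J\cup\{i\}$ has $u_m+1$ elements, so it contains some $j\notin J$. This $j$ satisfies $\|\widehat D^Tv_i\|\le\|\widehat D^Tv_j\|$, whence
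$$
\|D^Tv_i\|\le\|D^Tv_j\|+2\|\widehat D-D\|\lesssim\delta_m .
$$
At most $u_m$ discarded indices lie in $J$, so
$$
\|\widehat Q_mD\|_F^2\le\sum_{i\notin J}\|D^Tv_i\|^2+\sum_{i\in J\setminus\widehat J}\|D^Tv_i\|^2\lesssim\delta_m^2 .
$$
The blocks of $F_m$ are $\hat\pi_k^{-1/2}D_k-\hat\pi_1^{-1/2}D_1$, and (A5) completes the proof. ∎

### S2. Proofs of Theorem 1 and Corollary 1

**Part (a).** We have $\kappa_m\le\|G_m\|_F\lesssim1$ and $\|\widehat P_m-P_m\|_F^2\le2u_m$, so we may assume that $\delta_m\le1$. Apply Lemma 3 inductively to
$$
\widehat Q_m\Sigma_m^{l+1}F_m=\Sigma_m\widehat Q_m\Sigma_m^lF_m+(\widehat Q_m\Sigma_m-\Sigma_m\widehat Q_m)\Sigma_m^lF_m .
$$
This gives $\|\widehat Q_mG_m\|_F\lesssim\delta_m$. The projections $\widehat P_m$ and $P_m$ have equal rank, so Lemma 1 yields
$$
\tfrac12\|\widehat P_m-P_m\|_F^2=\sum_{i\notin\widehat J}\|P_mv_i\|^2\le\kappa_m^{-2}\|\widehat Q_mG_m\|_F^2\lesssim\delta_m^2/\kappa_m^2. \tag{S.3}
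$$
If $\delta_m\le c\kappa_m$ with $c$ small, this sum is less than $1/2$, while (S.2) gives $\|P_mv_i\|^2>1/2$ for every $i\in J$. Hence $\widehat J=J$, and (S.2) bounds the sum by $C\delta_m^2$. ∎

**Part (b).** Let $\tau=\operatorname{tr}(\tau_1\Sigma_1)/p_1=\prod_m\{\operatorname{tr}(\Sigma_m)/p_m\}$. Then
$$
\Sigma=\tau^{1-M}(\tau_M\Sigma_M)\otimes\cdots\otimes(\tau_1\Sigma_1).
$$
Lemma 2 gives $|\hat\tau-\tau|\lesssim\delta$. For $c$ small, replacing one factor at a time gives $\|\widehat\Sigma-\Sigma\|\lesssim\delta$, and hence $\|\widehat\Sigma^{-1}\|\lesssim1$.

Replacing one factor of $\widehat P$ at a time by the identity, Lemma 3 gives
$$
\|(I-\widehat P)(\mu_k-\mu_1)\|_F\le\sum_m\|\widehat Q_m(\mu_k-\mu_1)_{(m)}\|_F\lesssim\Delta\delta .
$$
Lemma 2 gives
$$
\|\widehat PN_k\|_F\le\|\widehat P_1(N_k)_{(1)}\|_F\le\sqrt{u_1}\,\|(N_k)_{(1)}\|\lesssim\Delta\delta. \tag{S.4}
$$
Since $\|B_k\|_F\lesssim\Delta$, the claim follows from the identity
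$$
\widehat\Sigma(\widehat B_k-B_k)=\widehat P(N_k-N_1)-(I-\widehat P)(\mu_k-\mu_1)-(\widehat\Sigma-\Sigma)B_k. \qquad\blacksquare
$$

**Part (c).** Fix the training data. Replacing the priors $\pi_k$ by $\hat\pi_k$ changes the error of any classifier, and hence also the Bayes error, by at most $\sum_k|\hat\pi_k-\pi_k|$. It therefore suffices to bound the excess error under the priors $\hat\pi_k$. The Bayes rule for these priors maximizes
$$
\ell_k(x)=\log(\hat\pi_k/\hat\pi_1)+\langle B_k,\,x-(\mu_k+\mu_1)/2\rangle .
$$
Since $\widehat P$ commutes with $\widehat\Sigma$, we have $\widehat B_k=\widehat P\widehat B_k$, and so
$$
\hat\ell_k(x)-\ell_k(x)=\langle\widehat B_k-B_k,\,x-(\mu_k+\mu_1)/2\rangle-\tfrac12\langle\widehat B_k,\widehat P(N_k+N_1)\rangle .
$$
Let $w=\sum_k|\hat\ell_k-\ell_k|$, and let $\mathbb E_j$ denote expectation over a new observation from class $j$. By (4.1), $1+\Delta\lesssim\Delta$. Part (b) and (S.4) then give $(\mathbb E_jw^2)^{1/2}\lesssim\Delta^2\delta$.

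We use the standard comparison for plug-in rules (cf. Devroye et al. 1996, Chapter 2). Let $f_k$ be $\hat\pi_k$ times the density of class $k$. The excess error is the sum, over $j\ne k$, of the integral of $f_j-f_k$ on the set where the Bayes rule chooses $j$ and DATE-D chooses $k$. On this set, $d=\ell_j-\ell_k=\log(f_j/f_k)$ lies in $[0,w]$. Hence
$$
f_j-f_k=f_j(1-e^{-d})\le f_j\min(1,d)\le\frac{2wf_j}{1+|d|}. \tag{S.5}
$$

Under class $j$ we have $d\sim N(b+h^2/2,h^2)$, where $b=\log(\hat\pi_j/\hat\pi_k)$ and $h=\|\Sigma^{-1/2}(\mu_j-\mu_k)\|_F$. Here $|b|\lesssim1$ and $\Delta_0\lesssim h$. If $h^2\ge8|b|+1$, then $d\le h^2/4$ has probability at most $e^{-h^2/128}$, so
$$
\mathbb E_j(1+|d|)^{-2}\le16h^{-4}+e^{-h^2/128}.
$$
Otherwise $h\lesssim1$ and this expectation is at most $1$. In both cases it is at most $C(1+\Delta_0)^{-4}$. By Cauchy–Schwarz, the right side of (S.5) has integral at most $C\Delta^2\delta/(1+\Delta_0)^2$. Summing over $j\ne k$ proves the claim. ∎

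**Proof of Corollary 1.** By (A3) and (4.1), $\Delta\le2c_4$ and $p_*\le\max_mp_{-m}\le4c_4^2/c_3$. Thus $\delta\le c$ for $n\ge C$, and $\delta_m\le c\kappa_m$ for $n\ge C\kappa_m^{-2}$. Hoeffding's inequality gives
$$
\max_k|\hat\pi_k-\pi_k|\le\sqrt{sp_*/(2n)}\lesssim\delta
$$
except with probability $2Ke^{-sp_*}$. Apply Theorem 1, and note that $M+2K\le2KM$. ∎

### S3. Proofs for the Examples

**Proof of Proposition 1.** The assumptions hold with $(c_1,\dots,c_7)=(1,3,1/3,\sqrt2,1/2,1,1)$, and $\mathcal E_1=\operatorname{span}(e_1,e_j)$. After its zero rows and columns are deleted, $G_1$ equals
$$
(1+\theta^2)^{-1/2}\begin{pmatrix}1&1\\ \theta&j\theta\end{pmatrix}.
$$
This matrix has norm of order $1$ and determinant of order $\theta$, so $\kappa_1\asymp\theta$.

We apply Le Cam's two-point argument. The Kullback–Leibler divergence between the samples for $j=2$ and $j=3$ is $5n\theta^2/12\to0$. By Pinsker's inequality, their total variation distance tends to zero. The two projections are at distance $\sqrt2$, so the open balls of radius $1/\sqrt2$ around them are disjoint. The two probabilities that an estimator falls in the correct ball therefore sum to at most $1+o(1)$. ∎

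**Proof of Proposition 2.** Here $\mathcal E_1=\operatorname{span}(e_1)$, $J=\{p\}$ and $\delta_1=2n^{-1/2}$. Neither the covariance bound in Lemma 2 nor (S.2) uses (A2). Hence, in probability,
$$
\|P_1v_p\|\to1,\qquad v_p^T\Sigma_1v_p\to1,\qquad v_1^T\Sigma_1v_1\to2 .
$$
We have $\widehat U_1=TT^T/p$, where $T=(\bar X_2-\bar X_1)/2$ is independent of $\widetilde\Sigma_1$ by normality. Given $\widetilde\Sigma_1$, the vector $\sqrt{n/p}\,T^Tv_i$ is normal, with mean of norm at most $\sqrt{n/p}$ and covariance $(v_i^T\Sigma_1v_i)\Sigma_2/p$. By Chebyshev's inequality,
$$
n\,v_i^T\widehat U_1v_i=2\,v_i^T\Sigma_1v_i+o_P(1),\qquad i\in\{1,p\}.
$$
The limit is $4$ for $i=1$ and $2$ for $i=p$, so $v_p$ is discarded with probability tending to one. On that event, the equality in (S.3) gives $2\ge\|\widehat P_1-P_1\|_F^2\ge2\|P_1v_p\|^2$, and the right side tends to $2$ in probability. ∎
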